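# Minimax Regression with Total Variation Regularization: Planarity and Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$-regularized scenario algorithm of Campi and Carè relaxes a constraint $\|Ax\|_1\le r$, $x\in\mathbb R^d$, in order to select a $q$-dimensional subspace, and then refits on it. When $A$ has about $2d$ rows, as for the total variation of an image, their sample size is linear in $d$. We determine how far this can be improved for minimax linear regression with data that have a density. For total variation on any connected planar graph, violation at most $\epsilon$ with confidence $1-\beta$ is achieved with a number of scenarios of order
$$\frac1\epsilon\Big[\min\Big\{d,\ q\ln^2d+q\ln\frac1\epsilon\Big\}+\ln\frac1\beta\Big].$$
On large square grids we prove a lower bound for the algorithm that matches in all four parameters, provided $7\le q\le d^{1/3}$, $\epsilon\le1/6$, and $\beta\le1/2$. In the same range, a grid with three layers needs at least order $\sqrt d/\epsilon$ scenarios. Order $d/\epsilon$ is needed for some matrices with $2d$ rows, and also on the square grid if arbitrary convex losses are allowed.

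**Key words.** scenario optimization, total variation, sample complexity, lower bounds, parametric shortest paths

**AMS subject classifications.** 90C15, 90C31, 68Q32

## 1. Introduction

Let $\delta^{(1)},\dots,\delta^{(N)}$ be independent scenarios with distribution $\mathbb P$, and let $L(x,\delta)$ be a loss that is convex in $x\in\mathbb R^d$. The algorithm $L_1$-RCA of Campi and Carè [3] follows the solution of
$$\min_x\ \Lambda(x):=\max_{i=1,\dots,N}L(x,\delta^{(i)})\quad\text{subject to }\|Ax\|_1\le r\tag{1.1}$$
as $r$ grows, where $A$ is a $p\times d$ matrix. It takes the last solution at which the vanishing rows of $Ax$ define a $q$-dimensional subspace, and minimizes $\Lambda$ on that subspace. The resulting point $x^*$ and cost $L^*$ are judged by their *violation*
$$V=\mathbb P\{\delta:L(x^*,\delta)>L^*\}.$$
For programs with unique solutions, Theorem 3.2 of [3] gives $\mathbb P^N\{V>\epsilon\}\le\beta$ whenever
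$$N\ge\frac2\epsilon\Big[\ln\frac1\beta+q+(p-d+q)\ln\frac{pe}{p-d+q}\Big].\tag{1.2}$$
Its proof applies the bound of [4] to each subspace that could be selected.

For $p=d$, formula (1.2) is logarithmic in $d$. For $p=2d$ it is linear, and Remark 3.6 of [3] concludes that regularization pays only when $p$ is close to $d$. This would exclude the total variation of an image, which is the two-dimensional version of the "basalt column" constraint in [3].

**The role of planarity.** We examine this conclusion for minimax regression, the application treated in both numerical examples of [3]. Except in Theorem 5.1(c), we work under the following assumption.

**Assumption 1.** *The loss is $L(x,\delta)=|y-a^Tx|$, where $\delta=(a,y)$ has a density on $\mathbb R^{d+1}$.*

No moment, incoherence, or model assumption is made. For total variation on a connected planar graph, we show that the term of order $d$ in (1.2) can be replaced by one of order $q\ln^2d+q\ln(1/\epsilon)$. Our main construction shows that the resulting sample size is optimal up to a constant on large square grids, in the parameter range given in the abstract. In particular, the squared logarithm is necessary. Three further examples show that the improvement fails for general matrices, for nonplanar graphs, and for general convex losses.

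**Earlier work.** The a posteriori theories in [5, 6] bound the violation through the observed number of scenarios needed to reproduce a solution. They do not bound that number in advance for $L_1$-RCA, where deleting an inactive scenario can change the path and the selected radius. We know of no earlier a priori bound sublinear in $d$, and no matching lower bound, for the problem studied here.

The upper bound uses compression with side information [12]. Faces of projected $L_1$-balls were used to count lasso models in [15]. Our count rests on the quasi-polynomial complexity of parametric shortest paths, due to Gusfield [11] for one parameter and extended to several parameters in [9, 2, 8]. Lemma 3.3 is a bound of this known type. We prove it because we must keep track of ties and cycles of length zero.

The lower bound adapts the recursion of Carstensen [7] and Mulmuley and Shah [14], first made planar by Gajjar and Radhakrishnan [9]. It also borrows the idea of deformed products [1]. Long regularization paths were constructed in [10, 13]. A long path does not by itself imply poor generalization, and the main task here is to obtain this implication from a small independent sample.

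**Structure of the paper.** Section 2 defines the algorithm and shows that it is well posed. Sections 3 and 4 prove the upper and lower bounds. Section 5 contains the three further examples.

## 2. Minimax regression with $L_1$-regularization

### 2.1. The algorithm

A *flat* is a subspace $\{x:A_Hx=0\}$, where $A_H$ consists of the rows of $A$ indexed by $H$. Let $\mathcal Z(x)$ be the smallest flat containing $x$, and put
$$m(x)=\dim\mathcal Z(x),\qquad I(x)=\{i:L(x,\delta^{(i)})=\Lambda(x)\}.$$
Scenarios in $I(x)$ are *active* at $x$. We write $\delta^{(i)}=(a_i,y_i)$.

*Example 1 (total variation).* Let $A$ be the oriented edge–vertex incidence matrix of a connected simple graph on $d$ vertices. Then $\|Ax\|_1=\sum_{uv}|x_u-x_v|$, summed over edges, and $m(x)$ is the number of maximal connected regions on which $x$ is constant. For the $w\times w$ grid, $d=w^2$ and $p=2d-2w$. ∎

Fix $q$ with $\dim\ker A<q<d$, and let $N>q$. Let $r_{\max}$ be the least radius at which (1.1) attains the unconstrained minimum of $\Lambda$.

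**Algorithm $L_1$-RCA.**

(a) Compute the solution $x(r)$ of (1.1) for $0\le r\le r_{\max}$.

(b) Let $\bar r$ be the largest such $r$ with $m(x(r))=q$.

(c) Return the minimizer $x^*$ and the minimum $L^*$ of $\Lambda$ on $\mathcal Z(x(\bar r))$.

For $N\ge d$, the path is constant beyond $r_{\max}$, and this is exactly the algorithm of [3]. For $N<d$, the data are interpolated at $r_{\max}$ and larger radii have many solutions, so we end the path there.

The *sample complexity* $N^*=N^*(A,q,\epsilon,\beta)$ is the least integer greater than $q$ such that $\mathbb P^N\{V>\epsilon\}\le\beta$ for all $N\ge N^*$ and all $\mathbb P$ satisfying Assumption 1.

### 2.2. Properties of the path

**Lemma 2.1.** *If $N>q$ pairs $(a_i,y_i)$ have a joint density, the following hold almost surely.*

1. *For every $x$, $|I(x)|\le m(x)+1$. If $\Lambda(x)=0$, then $m(x)\ge N$.*
2. *On each flat of dimension $m<N$, $\Lambda$ has a unique minimizer, with exactly $m+1$ active scenarios.*
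3. *For $0\le r\le r_{\max}$, $x(r)$ is unique and $m(x(r))\le|I(x(r))|$.*
4. *The radius $\bar r$ exists and is the largest $r\le r_{\max}$ with $m(x(r))\le q$. Moreover, $|I(x(\bar r))|=q+1$.*

*Proof.* Consider the flats and their intersections with the subspaces $\{z:\sigma^TAz=0\}$, $\sigma\in\{-1,0,1\}^p$. Almost surely, on each of these finitely many spaces $\mathcal Y$, any $\dim\mathcal Y$ or fewer regressors are linearly independent functionals.

(1) Suppose $m+2$ scenarios are active at a point of an $m$-dimensional flat $\mathcal Z$. For some choice of signs, their responses lie in the subspace $\{(a_i^Tz\pm t)_i:z\in\mathcal Z,\ t\in\mathbb R\}$, which has dimension at most $m+1$. Given the regressors, this has probability zero. The same argument with $t=0$ proves the second assertion.

(2) The minimum is attained, and it is positive by (1). If at most $m$ scenarios were active, independence would give a direction reducing all their losses. So exactly $m+1$ are active. If there were two minimizers, the losses active at their midpoint would be constant between them. Their difference would be orthogonal to $m+1$ regressors, and hence zero.

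(3) The case $r=0$ follows from (2), so let $r>0$. The optimal value is convex in $r$ and strictly decreasing on $[0,r_{\max}]$. Thus every solution $x$ has $\|Ax\|_1=r$. Put $\sigma=\operatorname{sign}(Ax)$.

The space $\{z\in\mathcal Z(x):\sigma^TAz=0\}$ has dimension $m(x)-1$. If $|I(x)|<m(x)$, it contains a $z$ with $a_i^Tz=a_i^Tx$ for all $i\in I(x)$. For small $t>0$, the point $x-t(x-z)$ then has the same cost and is feasible at radius $(1-t)r$, a contradiction.

Now suppose $x$ is the midpoint of two solutions with difference $z$. Since $\|A\cdot\|_1$ is constant between them, $z\in\mathcal Z(x)$. Also, $z$ is orthogonal to the at least $m(x)$ regressors active at $x$. Hence $z=0$.

(4) The path is bounded, because the regressors have no common null vector in $\ker A$. Its graph is closed, so it is continuous. For $r'$ near $r$, it follows that
$$m(x(r))\le m(x(r'))\le|I(x(r'))|\le|I(x(r))|\le m(x(r))+1.\tag{2.1}$$
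At $r=0$ the dimension is less than $q$. At $r_{\max}$ it is at least $\min\{N,d\}>q$, by (1) and (2). The closed set $\{r:m(x(r))\le q\}$ therefore has a largest element, which is less than $r_{\max}$. Apply (2.1) at that element with $r'>r$. ∎

## 3. Theory: An upper bound for planar graphs

**Theorem 3.1.** *Let Assumption 1 hold, and let $A$ be the incidence matrix of a connected simple planar graph on $d$ vertices. Let $1<q<d$ and $\epsilon,\beta\in(0,1)$, and put $k=q+1$. Then $\mathbb P^N\{V>\epsilon\}\le\beta$ whenever*
$$N\ge\frac2\epsilon\Big[\ln\frac1\beta+2k\ln\frac{4e}\epsilon+4k\big(\lceil\log_2d\rceil+3\big)\ln(2d)\Big].\tag{3.1}$$

**Remark 3.1 (size of the improvement).** Take a $1000\times1000$ grid, $q=7$, $\epsilon=0.1$, and $\beta=10^{-10}$. Formula (1.2) asks for about $3.4\cdot10^7$ scenarios. Formula (3.1) asks for about $2.2\cdot10^5$, fewer than the number of pixels.

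**Remark 3.2 (counting flats is not enough).** Section 4.4 exhibits at least $2^{d/5}$ partitions of a large grid into just two connected regions. The gain comes from the fact that few flats are compatible with a given set of active scenarios.

Call $g\in\mathbb R^d$ *admissible* if $g^Tx\le\|Ax\|_1$ for all $x$. For such $g$, let $H(g)$ be the set of rows $e$ with $(Ax)_e=0$ at every $x$ where equality holds.

**Lemma 3.2.** *Almost surely, the regressors active at $\bar x=x(\bar r)$ have an admissible linear combination $g$ such that $H(g)=\{e:(A\bar x)_e=0\}$.*

*Proof.* Let $H=\{e:(A\bar x)_e=0\}$ and $\sigma=\operatorname{sign}(A\bar x)$. Let $T$ be the common kernel of the active regressors. A small move from $\bar x$ along $z\in T\setminus\{0\}$ leaves the cost unchanged. By uniqueness it must leave the ball, so
$$\sigma^TAz+\|A_Hz\|_1>0.$$
By compactness of the unit sphere, $\sigma^TAz+\gamma\|A_Hz\|_1\ge0$ on $T$ for some $\gamma\in(0,1)$. The optimality condition at $z=0$ gives $\omega$ with $\|\omega\|_\infty\le\gamma$ such that $g=A^T\sigma+A_H^T\omega$ is orthogonal to $T$. Finally,
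$$g^Tx\le\|Ax\|_1-(1-\gamma)\|A_Hx\|_1\ \text{ for all }x,\qquad g^T\bar x=\|A\bar x\|_1.$$
Thus $g$ is admissible and $H(g)=H$. ∎

**Lemma 3.3.** *For $A$ as in Theorem 3.1, the admissible vectors in a subspace of dimension at most $k$ produce at most*
$$F=(2d)^{4k(\lceil\log_2d\rceil+3)}$$
*different sets $H(g)$.*

*Proof.* The planar dual has at most $2d$ vertices and $3d$ edges, and its signed circulations are exactly the vectors $Ax$. An admissible $g$ is orthogonal to $\ker A$, so $g=A^T\omega$ with $\omega$ depending linearly on $g$.

Replace dual edge $e$ by a forward arc of length $1-\omega_e$ and a backward arc of length $1+\omega_e$. Route the positive and negative parts of $Ax$ on these arcs. The resulting nonnegative circulation has cost $\|Ax\|_1-g^Tx$.

A cycle consisting of the two arcs of one edge has length $2$. Every other simple directed cycle comes from some $Ax$, so no cycle has negative length. By cycle decomposition, $e\notin H(g)$ exactly when one of its arcs lies on a cycle of length zero. For an arc from $u$ to $v$, this means that its length plus $\operatorname{dist}(v,u)$ is zero.

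Hence $H(g)$ can be computed in $\lceil\log_2d\rceil+3$ rounds of comparisons.

- One round finds the length $D(u,v)$ of the shortest arc from $u$ to $v$. Set $D(u,u)=0$, and use $+\infty$ for missing arcs.
- Each of the next $\lceil\log_2d\rceil+1$ rounds replaces $D(u,v)$ by $\min_z[D(u,z)+D(z,v)]$. These rounds produce all distances.
- The last round tests the arcs for cycles of length zero.

Given the outcomes of earlier rounds, each round evaluates the signs of $\nu<8d^4$ affine functions of $g$. On a $k$-dimensional space these have at most $\sum_{i\le k}2^i\binom\nu i\le(2\nu+1)^k\le(2d)^{4k}$ sign patterns, zeros included. Multiply over the rounds. ∎

*Proof of Theorem 3.1.* Fix two sets $I,I'$ of $k$ indices, and condition on their scenarios. By Lemma 3.3, the span of the regressors in $I$ determines a list of at most $F$ flats. On each listed flat of dimension $q$, minimize the largest loss over $I'$. This gives at most $F$ candidate pairs $(x,L)$.

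If a candidate has violation greater than $\epsilon$, the probability that no remaining scenario violates it is at most $(1-\epsilon)^{N-2k}$.

The output is a candidate for $I=I(x(\bar r))$ and $I'=I(x^*)$. Indeed, both sets have size $k$ by Lemma 2.1, and the selected flat is listed by Lemma 3.2. Removing inactive scenarios leaves $x^*$ optimal, and it remains the unique minimizer by Lemma 2.1(2). Therefore
$$\mathbb P^N\{V>\epsilon\}\le\binom Nk^2F(1-\epsilon)^{N-2k}.$$
Since $\ln(eN/k)\le\ln(4/\epsilon)+\epsilon N/(4k)$, the logarithm of the right-hand side is at most $2k\ln(4e/\epsilon)+\ln F-\epsilon N/2$. Under (3.1), this is at most $\ln\beta$. ∎

## 4. Theory: A matching lower bound

**Theorem 4.1.** *There are absolute constants $c_0,C_0,w_0>0$ with the following property. Let $A$ be the incidence matrix of the $w\times w$ grid, with $w\ge w_0$ and $d=w^2$. For $7\le q\le d^{1/3}$, $0<\epsilon\le1/6$, and $0<\beta\le1/2$,*
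$$c_0\,\Gamma\le N^*\le C_0\,\Gamma,\qquad \Gamma=\frac1\epsilon\Big[\min\Big\{d,\ q\ln^2d+q\ln\frac1\epsilon\Big\}+\ln\frac1\beta\Big].$$

**Remark 4.1 (the mechanism).** The hard distribution has two kinds of scenarios. *Guides* steer the path through images that have at most $q$ regions and encode all strings of $M$ bits. *Tests* are pure noise, and any fixed image fails at least half of them. When the number of sampled tests is a small fraction of $M$, some string passes all of them. The algorithm then reports a cost that ignores the noise.

### 4.1. From counters to distributions

For $\sigma\in\{-1,0,1\}^p$ and $r_0>0$, consider the face
$$\mathcal F=\{x:\sigma^TAx=\|Ax\|_1=r_0\}$$
of the ball of radius $r_0$. On $\mathcal F$, each $(Ax)_e$ is zero or has sign $\sigma_e$.

**Definition 4.2.** An *$M$-bit counter of size $J$* for $(A,q)$ consists of affine functions $R_1,\dots,R_M$ and a linear program on such a face,
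$$\min_{x\in\mathcal F}c(x)\quad\text{subject to }g_j(x,s)\le0,\quad j=1,\dots,J-1.$$
Here $s$ is a real parameter, $c$ is affine, and the $g_j$ are jointly affine. For each $u\in\{-1,1\}^M$ there must be a value $s_u$ at which:

- the program has a unique solution $x_u$;
- at most $q-1$ of the $g_j$ vanish at $(x_u,s_u)$;
- $2\le u_iR_i(x_u)\le3$ for all $i$.

An equality constraint counts as two inequalities.

We use two standard facts from linear programming.

*Exact penalty.* Suppose a convex piecewise affine $f$ attains its minimum on a polyhedron $\mathcal Q$ under additional affine constraints $g_j\le0$. For all large $\rho$, its minimizers are exactly those of $f+\rho\max\{0,g_1,g_2,\dots\}$ on $\mathcal Q$. It suffices that $\rho$ exceed the sum of the Lagrange multipliers.

*Lexicographic weights.* On a finite set, the lexicographic minimizers of $(f_1,\dots,f_n)$ are the minimizers of $\sum_i\eta^if_i$ for all small $\eta>0$. By considering vertices, the same holds for affine functions on a polytope.

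**Proposition 4.3.** *Suppose $(A,q)$ has an $M$-bit counter of size $J$, with $M\ge3$. Let $\epsilon\le1/6$ and $\beta\le1/2$. If*
$$N:=\Big\lfloor\frac{M-1}{36\epsilon}\Big\rfloor\ge2J\ln(10J),\tag{4.1}$$
*then $N^*>(M-1)/(36\epsilon)$.*

*Proof.* We may assume $N>q$. We construct a density for which $\mathbb P^N\{V>\epsilon\}\ge3/4$.

*Step 1: the radius replaces the parameter.* After an affine change of $s$, all $s_u$ lie in $[1/2,1]$. The linear function $h(x)=\sigma^TAx/r_0$ equals $1$ on $\mathcal F$. Multiplying constant terms by $h$, we may assume that $c$, $g_j$, and $R_i$ are linear.

For large $\rho$, each $x_u$ is the unique minimizer on $\mathcal F$ of $\psi(\cdot,s_u)$, where
$$\psi=c+\rho\max\{0,g_1,\dots,g_{J-1}\}=\max_{1\le j\le J}\psi_j.$$
The $\psi_j$ are linear in $(x,s)$, and at most $q$ attain the maximum at $(x_u,s_u)$.

Apply the exact penalty again, now to the constraint $1-h\le0$ on the ball of radius $r_0$. For small $\eta>0$, each $x_u$ uniquely minimizes $\eta\psi(\cdot,s_u)-h$ on that ball, and $\eta|\psi(x_u,s_u)|\le1/2$. Put
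$$\Psi(x)=\eta\psi(x,1)-h(x),\qquad \hat x_u=x_u/s_u,\qquad r_u=r_0/s_u.$$
By homogeneity, $\hat x_u$ uniquely minimizes $\Psi$ on the ball of radius $r_u$, and
$$-3\le\Psi(\hat x_u)\le-\tfrac12.\tag{4.2}$$

*Step 2: a discrete distribution.* We specify scenarios by their residuals $y-a^Tx$. With probability $1-3\epsilon$, draw uniformly one of the $J$ guides
$$Y+\eta\psi_j(x,1)-h(x).$$
With probability $3\epsilon$, draw a test
$$Y-4\sum_{i\in S}\xi_iR_i(x),$$
where $S$ is a uniform three-element subset of $\{1,\dots,M\}$ and the $\xi_i$ are independent fair signs. Choose $Y$ so large that all these residuals are positive at every $\hat x_u$.

*Step 3: some string passes all sampled tests.* By (4.1), the probability that some guide is missing from the sample is at most $Je^{-N/(2J)}\le0.1$.

Form the bipartite graph joining each sampled test to its three indices. Its expected number of cycles is at most
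$$\sum_{l\ge2}\frac{(NM)^l}{2l}\Big(\frac{18\epsilon}{M(M-1)}\Big)^l\le\sum_{l\ge2}\frac{2^{-l}}{2l}<0.1.$$
So with probability at least $0.8$, all guides occur and the graph is a forest. Fix such a sample.

Root each tree at an index. Every test has two children, and for these we set $u_i$ equal to the sign $\xi_i$ in that test. Choose the other bits arbitrarily. Each sampled test then satisfies
$$\sum_{i\in S}\xi_iR_i(\hat x_u)\ge(2+2-3)/s_u\ge1,$$
so its loss at $\hat x_u$ is at most $Y-4$. By (4.2), it is inactive there.

We have $\Lambda\ge Y+\Psi$ everywhere, with equality at $\hat x_u$. Hence $\hat x_u$ is the unique solution at radius $r_u$. Its cost lies in $(0,Y)$, and its active scenarios are copies of at most $q$ guides.

*Step 4: smoothing.* Replace each $(a,y)$ by $(a+\nu^2\zeta,\ y+\nu\chi)$, where $\zeta$ and $\chi$ are independent and uniform on $[-1,1]^d$ and $[0,1]$. The new distribution has a density.

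Fix a sample as in Step 3 and perturbations with distinct values of $\chi$, and let $\nu\downarrow0$. The convex functions $\Lambda$ converge uniformly on compact sets, so all solutions at radius $r_u$ converge to $\hat x_u$. Near $\hat x_u$, the losses of two copies of a guide differ by $\nu(\chi-\chi')+O(\nu^2)\ne0$.

Thus, for all small $\nu$, every solution at radius $r_u$ has cost in $(0,Y)$ and at most $q$ active scenarios. By Fatou's lemma, we can fix $\nu>0$ so that a radius with this property exists with probability at least $3/4$.

*Step 5: the violation.* Such a solution is not an unconstrained minimizer, since its active regressors are linearly independent. So $r_u<r_{\max}$. Lemma 2.1 gives $m(x(r_u))\le q$, and then $\bar r\ge r_u$. Consequently,
$$L^*\le\Lambda(x(\bar r))\le\Lambda(x(r_u))<Y.$$
A new test has $y\ge Y$ and a symmetrically distributed regressor. Whatever $x^*$ is, its loss is at least $Y$ with probability at least $1/2$. Hence $V\ge3\epsilon/2>\epsilon$. ∎

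### 4.2. Chaining stages

A *$B$-bit stage* is a polytope $\mathcal P$, together with $D$ affine side inequalities and affine functions $c,\theta,\phi,R_1,\dots,R_B$. For every $u\in\{-1,1\}^B$ and $\tau\in[0,1]$, we require an $s\in[0,1]$ such that
$$\min\{c(x):x\in\mathcal P,\ \text{the side inequalities hold},\ \theta(x)=s\}$$
has a unique solution. At this solution, $R=2u$, $\phi=\tau$, and at most two side inequalities are tight. The output $\phi$ of one stage will drive the input $\theta$ of the next.

**Lemma 4.4.** *Let $\mathcal P$ carry a $B$-bit stage, and let $q\ge4K+3$. Suppose $\mathcal F\cap\{x_o=0\}$ is affinely isomorphic to $\mathcal P^K$ for some face $\mathcal F$ and coordinate $o$. Then $(A,q)$ has a $KB$-bit counter of size $K(D+2)+3$.*

*Proof.* Denote the factors by $x^1,\dots,x^K$. Impose $x_o=0$, all side inequalities, and
$$\theta(x^1)=s,\qquad\theta(x^{i+1})=\phi(x^i)\quad(i<K).$$
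Given strings $u^1,\dots,u^K$, put $s_{K+1}=0$. Working backward, let $s_i$ be an input that produces the string $u^i$ and the output $s_{i+1}$.

At $s=s_1$, the corresponding stage solutions form a feasible point. By induction on $i$, it is the unique lexicographic minimizer of $(c(x^1),\dots,c(x^K))$. Lexicographic weights give one affine objective that works for all of the finitely many choices of strings. At most $4K+2$ inequalities are tight. ∎

### 4.3. A stage made of lattice paths

**Lemma 4.5.** *Let $n=2^\ell$ with $\ell\ge1$. If $q\ge4K+3$ and $3Kn^3\le w-2$, the $w\times w$ grid has a $K\ell^2$-bit counter of size $2K+3$.*

*Proof.* We first build an energy that computes the digits of a real parameter, and then realize it on a face of the total variation ball.

*Step 1: the energy.* Let $T=2n-1$ and $Z=2n^2$. Consider sequences $z_1,\dots,z_T\in\{0,\dots,Z\}$, with $z_0=0$ and increments $\Delta_t=z_t-z_{t-1}$. Say that $t$ has *level* $i$ if it is an odd multiple of $2^i$. The levels run from $0$ to $\ell$, and only $t=n$ has level $\ell$. For $t$ of level $i$, define
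$$E_t=\Delta_t^2+\Delta_t-2n^i\lambda\Delta_t+2\sum_{j<i}n^{i-j}\big(z_{t+2^j}\Delta_{t+2^j}-z_{t-2^j}\Delta_{t-2^j}\big).$$
Given digits $\gamma_0,\dots,\gamma_{\ell-1}\in\{0,\dots,n-1\}$, take
$$\lambda=\sum_{j<\ell}\gamma_jn^{-j}+n^{-\ell}.$$
Minimize the sums of the $E_t$ over levels $0,1,\dots,\ell$ lexicographically.

Suppose that, for every $j<i$, all increments of level $j$ have been forced to equal $\gamma_j$. Let $t$ have level $i$. The indices $t\pm2^j$ have level $j$, and all indices between them except $t$ have lower level. The $j$th parenthesis in $E_t$ is therefore
$$\gamma_j(z_{t+2^j}-z_{t-2^j})=\gamma_j\Delta_t+\text{const},$$
with a constant depending only on the digits. Hence
$$E_t=\big(\Delta_t-\mu_i+\tfrac12\big)^2+\text{const},\qquad\mu_i=n^i\lambda-\sum_{j<i}n^{i-j}\gamma_j.$$
For $i<\ell$ we have $\gamma_i<\mu_i<\gamma_i+1$, so the unique best increment is $\gamma_i$. For $i=\ell$ we have $\mu_\ell=1$, so the best increments are $0$ and $1$. These choices are jointly feasible because $T(n-1)\le Z$.

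There are thus exactly two lexicographic minimizers $z^0,z^1$, with $\Delta_n=0$ and $\Delta_n=1$ respectively. For one small $\eta>0$ and all choices of digits, they are also the minimizers of
$$E=\sum_t\eta^{\operatorname{level}(t)}E_t.$$

The only products of distinct variables in $E$ are the $z_{t-1}z_t$. If $t$ has level $i$, the coefficient of this product is $-2\eta^i+O(\eta^{i+1})$. After decreasing $\eta$ if necessary,
$$E=-\sum_t\kappa_tz_{t-1}z_t+\sum_tf_t(z_t)-\lambda\theta(z),\qquad\kappa_t>0,\tag{4.3}$$
where $\theta(z)=2\sum_t(\eta n)^{\operatorname{level}(t)}\Delta_t$, and $\kappa_t,f_t$ do not depend on $\lambda$. Note that $\theta(z^0)\ne\theta(z^1)$.

*Step 2: the network.* Take $T$ blocks of $(Z+1)\times(Z+1)$ lattice points, with arcs directed right and up. Number rows from the top and columns from the left, starting at $0$. Place each even block above its predecessor, and each later odd block to the right of its predecessor. Join consecutive blocks by $Z+1$ parallel unit arcs.

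The source is the top left corner of block $1$, of which we keep only the top row. The last block has $Z+1$ upward exit arcs, collected by a horizontal line ending at the sink. The network fits in a square of side $n(Z+1)\le3n^3$.

For a source–sink path, let $z_t$ be its exit column from block $t$ when $t$ is odd, and its exit row when $t$ is even. Every sequence $z$ occurs. Assign weights as follows, all others being zero.

- In an odd block, a horizontal arc in row $j$ has weight $-\kappa_tj$. The path uses $z_t$ horizontal arcs, all in rows $j\le z_{t-1}$. Its least possible weight is $-\kappa_tz_{t-1}z_t$, attained only by going right and then up.
- In an even block, a horizontal arc in row $j$ has weight $-\kappa_t(Z-j)$. The least possible weight is $-\kappa_t(Z-z_{t-1})(Z-z_t)$, attained only by going up and then right.
- Up to a constant, the sum of these minima differs from (4.3) by functions of single variables $z_t$. Put these on the exit arcs of the blocks.

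Let $\mathcal P$ be the convex hull of the path incidence vectors. The weight has the form $c-\lambda\theta$, and its minimizers on $\mathcal P$ form the segment joining the two optimal paths for $z^0$ and $z^1$. Since $\theta$ is injective on that segment, each of its points uniquely minimizes $c$ among the points of $\mathcal P$ with the same value of $\theta$.

*Step 3: the bits.* Any function of a single $z_t$ is linear in the path incidence vector. Hence $\phi=z_n-z_{n-1}$ is linear, and it runs through $[0,1]$ on the segment. For $i<\ell$, both sequences satisfy
$$z_{2^i}=\gamma_i+\sum_{j<i}2^{i-1-j}\gamma_j.$$
This system is triangular, so the residues $(z_{2^i}\bmod n)_{i<\ell}$ take all $n^\ell$ values as the digits vary. Let $R$ list their $\ell^2$ binary digits, coded as $\pm2$. Rescale $\theta$ so that it maps $\mathcal P$ into $[0,1]$. We have obtained an $\ell^2$-bit stage with no side inequalities.

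*Step 4: the face.* Join $K$ copies of the network in series, so that the path polytope is $\mathcal P^K$. View the pixels as the unit squares of $[0,w]^2$, and place the network in $[1,w-1]^2$. Extend its source horizontally to the left boundary and its sink to the right boundary. All source–sink paths have the same length $r_0$.

An image $x$ assigns to each arc a flow, namely the pixel value on its right minus the value on its left. Choose $\sigma$ to require nonnegative flows on the network and zero differences across all other interior segments. Differences around a lattice point sum to zero, so the flow is conserved at interior points.

For $x\in\mathcal F$, the flow is therefore a convex combination of source–sink paths. Conversely, each path is the flow of the indicator of the region below it. The flow determines $x$ up to an additive constant, so $\mathcal F\cap\{x_o=0\}\cong\mathcal P^K$ for any pixel $o$. Apply Lemma 4.4. ∎

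### 4.4. A stage for very small $\epsilon$

When $\epsilon$ is very small, many guides can be sampled, and a simpler stage is available.

**Lemma 4.6.** *Let $w$ be sufficiently large. If $q\ge4K+3$ and $K(B+3)\le d/5$, the $w\times w$ grid has a $KB$-bit counter of size $K(2^{B+1}+2)+3$.*

*Proof.* Let $\mathcal P=[0,1]^{B+3}$, with coordinates $\theta,\phi,c,v_1,\dots,v_B$, and put $R_i=4v_i-2$. Let $\alpha_u$, $u\in\{-1,1\}^B$, be tangents to $s\mapsto s^2$ at distinct points of $(0,1)$. On a short closed interval $S_u\subset(0,1)$ around its tangency point, $\alpha_u$ lies in $(0,1)$ and strictly exceeds the other tangents. Let $\tau_u$ map $S_u$ affinely onto $[0,1]$. For each $u$, impose the two inequalities
$$c\ge\alpha_u(\theta)+\eta\Big[\sum_i(2-u_iR_i)\pm\big(\phi-\tau_u(\theta)\big)\Big].$$
For $\theta=s\in S_u$, they force $c\ge\alpha_u(s)$, with equality only when $R=2u$ and $\phi=\tau_u(s)$. For small $\eta>0$, that point satisfies all other side inequalities strictly. This is a stage with $D=2^{B+1}$.

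It remains to realize a cube of dimension $K(B+3)$. Let $w'\le w$ be the largest integer congruent to $3$ modulo $4$. Give an odd integer type $0$ or $1$ according as it is congruent to $1$ or $3$ modulo $4$. Assign the pixels $(i,j)\in\{1,\dots,w'\}^2$ to sets $U_0,U_1$ as follows.

- Column $i=1$ belongs to $U_0$, and column $i=w'$ to $U_1$.
- Any other pixel with $j$ odd is assigned by the type of $j$.
- Any other pixel with $j$ even and $i$ odd is assigned by the type of $i$.
- Pixels with both coordinates even are *free*.

Put the pixels outside this square in $U_1$. Both sets are connected, and each free pixel has two neighbors in each set. There are $((w'-1)/2)^2\ge d/5$ free pixels. Keep $K(B+3)$ of them and add the rest to $U_0$.

Choose $\sigma$ to require that $x$ be constant on each of $U_0$ and $U_1$, with $x_{U_0}\le x_v\le x_{U_1}$ at every free pixel $v$. The total variation then equals $r_0(x_{U_1}-x_{U_0})$ for a constant $r_0>0$. For $o\in U_0$, the section $\mathcal F\cap\{x_o=0\}$ is the required cube. Apply Lemma 4.4. ∎

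### 4.5. Proof of Theorem 4.1

By Lemma 2.1, the algorithm terminates and the program on each $q$-dimensional flat has a unique solution. So the union bound behind (1.2) applies. Since $p\le2d$, it gives $N^*=O((d+\ln(1/\beta))/\epsilon)$. Together with Theorem 3.1, this proves the upper bound.

For the lower bound, put $K=\lfloor(q-3)/4\rfloor$, so that $q/10\le K\le q/4$. Throughout, $w$ is large and implied constants are absolute.

*The term $q\ln^2d$.* Take $\ell=\lfloor\frac1{10}\log_2w\rfloor$. Since $q\le w^{2/3}$, we have $3K2^{3\ell}\le w-2$. Lemma 4.5 gives a counter with $M=\Omega(q\ln^2d)$ and $J\le q$. Condition (4.1) holds because $J\ln(10J)=O(q\ln d)$. Thus $N^*=\Omega(q\ln^2d/\epsilon)$.

*The term $q\ln(1/\epsilon)$.* We need only treat the case $\ln(1/\epsilon)\ge\ln^2d$. Apply Lemma 4.6 with
$$B=\min\Big\{\Big\lfloor\tfrac12\log_2\frac1\epsilon\Big\rfloor,\ \Big\lfloor\frac d{5K}\Big\rfloor-3\Big\}.$$
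Then $M=\Omega(\min\{d,q\ln(1/\epsilon)\})$ and $J\le2q\epsilon^{-1/2}\le\epsilon^{-2/3}$. Condition (4.1) holds again, and $N^*=\Omega(M/\epsilon)$.

*The term $\ln(1/\beta)$.* Let $a$ be standard Gaussian and independent of $y$. Let $y$ be uniform on $[2,3]$ with probability $3\epsilon$, and uniform on $[0,1]$ otherwise. With probability $(1-3\epsilon)^N\ge e^{-6\epsilon N}$, all sampled responses lie in $[0,1]$. Then $L^*\le\Lambda(0)\le1$, and symmetry gives $V\ge3\epsilon/2$. Hence $N^*\ge\ln(1/\beta)/(6\epsilon)$.

The largest of these bounds is $\Omega(\Gamma)$. ∎

## 5. An assessment of the assumptions

**Theorem 5.1.** *There is an absolute constant $c_1>0$ such that the following hold for all sufficiently large $d$, $7\le q<d$, $0<\epsilon\le1/6$, and $0<\beta\le1/2$.*

*(a) Some $2d\times d$ matrix $A$ has $N^*\ge c_1d/\epsilon$.*

*(b) Total variation on the $w\times w\times3$ grid, $d=3w^2$, has $N^*\ge c_1\sqrt d/\epsilon$.*

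*(c) Consider total variation on the $w\times w$ grid, $d=w^2$. For each $1\le N\le c_1d/\epsilon$, some convex loss and distribution give $\mathbb P^N\{V>\epsilon\}\ge3/4$. They satisfy the assumptions of [3]: almost surely, solutions are unique, and the dimension along the path increases only by unit steps and ends at $d$.*

**Remark 5.1 (comparison with [3]).** Parts (a) and (c) show that the linear growth in (1.2) is unavoidable in the generality of [3]. Part (b) shows that bounded degree cannot replace planarity in Theorem 3.1.

*Proof.* (a) We use a deformed cube of Klee–Minty type; see [1]. Let $M=d-2$, with variables $v_1,\dots,v_M,t,z$. The rows of $A$ are $z$, $v_1$, four copies of $t$, and
$$6v_i-v_{i+1},\qquad6t-6v_i-v_{i+1}\qquad(i<M).$$
There are $2d$ rows, and $A$ is injective. Take the face on which all rows are nonnegative and sum to $6d$. Impose $t=1$ and $v_1=s$, and maximize $(v_2,\dots,v_M)$ lexicographically.

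Given $u$, set $v_M=(1+u_M)/2$. Working backward, set $v_i=v_{i+1}/6$ if $u_i=-1$, and $v_i=1-v_{i+1}/6$ otherwise. The rows other than $z$ sum to at most $6d$, so this determines a point of the face. It satisfies $v_{i+1}=\min\{6v_i,6-6v_i\}$, and is therefore the unique lexicographic optimum for $s=v_1$.

With $R_i=6v_i-3$, we obtain an $M$-bit counter of size $5$. Apply Proposition 4.3.

(b) We use a binary counter in the spirit of the parametric cut examples of [7]. Let $M=\lfloor w/4\rfloor$, and write grid vertices as $(\alpha,\alpha',l)$, with coordinates starting at $1$. For $1\le i\le2M$, define the connected set
$$G_i=\{(\alpha,2i,1):\alpha\ge2\}\cup\{(2i,2i,2)\}\cup\{(2i,\alpha',3):\alpha'\ge2\}.$$
These sets are pairwise nonadjacent, and each is adjacent to the line $U_1=\{(1,\alpha',1)\}$. For $i\ne j$, the *junction* $(2j,2i,2)$ is adjacent to $G_i$ and $G_j$. We retain only the junctions needed below, and a spare vertex $(1,1,3)$.

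All remaining vertices form $U_0$. This set is connected: its middle layer is connected, and each of its other vertices has a neighbor in that layer belonging to $U_0$.

Choose a face on which $x$ is constant on each of $U_0,U_1,G_i$, with edges oriented so that
$$U_0\le\text{junctions}\le\text{adjacent sets }G_i\le U_1,\qquad U_0\le\text{all other vertices}.$$
Impose the values $0$ on $U_0$ and $1$ on $U_1$. For large $r_0$, the equation $\|Ax\|_1=r_0$ only determines the spare value. What remains is a polytope defined by order relations in a unit cube, so its vertices are $0$–$1$ vectors.

Call the values on the $2M$ sets $v_1,\bar v_1,\dots,v_M,\bar v_M$. Given $\gamma\in\{0,1\}^M$, put $\lambda=\sum_i\gamma_i2^{-i}+2^{-M-1}$. Over $0$–$1$ values, maximize
$$\sum_j\eta^j\Big\{v_j\Big[\lambda-2^{-j}-\sum_{i<j}2^{-i}(1-\bar v_i)\Big]+\bar v_j\Big[2^{-j}+\sum_{i<j}2^{-i}v_i-\lambda\Big]\Big\}.$$
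Suppose $v_i=1-\bar v_i=\gamma_i$ for $i<j$. Then the two brackets are opposite and nonzero, and the first is positive exactly when $\gamma_j=1$. For small $\eta$, the unique maximizer is thus $v=\gamma$, $\bar v=1-\gamma$.

Every product has a positive coefficient. Replace it by the value of a junction between the two sets concerned. The objective becomes an affine function $\lambda\theta-c$ with a unique maximizing vertex, at which each junction equals its product. This vertex uniquely minimizes $c$ subject to $\theta=s$, for its own value $s$ of $\theta$.

We have imposed three equalities. With $R_i=4v_i-2$, this is an $M$-bit counter of size $7$, and Proposition 4.3 applies.

(c) Take the counter of Lemma 4.6 with $K=1$ and $M=B=\lfloor d/5\rfloor-3$. Its size $J$ exceeds $d$. Modify the proof of Proposition 4.3 as follows. Each scenario contains an independently smoothed copy of every guide and, with probability $3\epsilon$, one smoothed test. Its loss is the largest of its absolute residuals.

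All guides now occur in every sample, so the lower restriction on $N$ in (4.1) is unnecessary. Given which scenarios contain tests, the pooled pairs $(a,y)$ have a joint density, and there are more than $d$ of them. Lemma 2.1 and (2.1), applied to these pairs, verify the stated assumptions of [3]. Steps 3–5 then apply, with active pairs in place of active scenarios, for every $1\le N\le(M-1)/(36\epsilon)$. ∎

## 6. Concluding remarks

The number of rows of $A$ does not determine how well $L_1$-RCA generalizes. Under Assumption 1, for fixed $q\ge7$, $\epsilon\le1/6$, and $\beta\le1/2$, one matrix with $2d$ rows needs order $d$ scenarios. The square grid, with almost as many rows, needs exactly order $\ln^2d$.

The constants in Theorem 4.1 are far apart, and its lower bound does not cover $q<7$ or $q>d^{1/3}$. The lower bounds also use the rule of [3] that selects the *largest* radius of dimension $q$. We have not determined whether stopping at the first such radius requires fewer scenarios.
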